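# Per-sample normalization in transcriptomics

Claude

*Autonomous unpublished manuscript*

### Minimax bounds and the optimality of random reference genes

## Abstract

Expression levels are measured up to an unknown factor attached to each sample. Rescaling by $k$ randomly picked genes goes wrong with the probability $\pi_k$ of picking a differentially expressed one. One might expect a robust or a learned normalization to do much better. We study this question, in the worst case, for all methods that compute each factor from its own sample and a shared random seed.

Suppose that the $m$ genes are independent, that their log-means range over intervals of length $R$, and that at most $d$ differ between the two samples compared, with $kd\le m/2$. In the Gaussian, Poisson and negative binomial models, consider any such method whose variance is at most the information bound for $k$ genes. We prove that for some pair of samples its bias exceeds $\eta Rd/m$ with probability at least $(1-C\eta^{1/6})\pi_k$, where $C$ is universal. In the Gaussian model, random reference genes are therefore optimal as $\eta\to0$, with the exact constant and uniformly in all other parameters. In that model we also determine the minimax truncated quadratic risk up to universal constants, and with it the right number of reference genes, provided $R$ is at least the noise level divided by $\sqrt m$.

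Finally we treat methods that see all the samples but are not told which will be compared. Given at least $\lceil m/d\rceil$ samples, they still make an error of order $Rd/m$ on some pair with probability of order $d/m$. For counts, their minimax risk tends to the per-sample one as the number of samples grows with $m$ fixed.

## 1 Introduction

The expected count of gene $j$ in a transcriptomic sample is $s\mu_j$, where $\mu_j$ is the expression level and $s$ is an unknown scaling factor. Most analyses begin by attaching an estimate of $s$ to every sample. Housekeeping genes serve this purpose when they are known (Vandesompele et al. 2002). Otherwise one uses the total count, the geometric mean (Aitchison 1982), an upper quantile (Bullard et al. 2010), or a trimmed mean or median of ratios to a reference profile (Robinson and Oshlack 2010; Anders and Huber 2010). The usual justification is that few genes are differentially expressed (DE); see Evans, Hardin, and Stoebel (2018).

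Desaulle et al. (2021) objected to this preliminary step. They draw $k$ genes at random, treat them as reference genes, and test the others. A draw is wrong when it contains a DE gene, so they repeat the draw and pool the tests, without settling on any scaling factors. Their proposal raises two questions. Is a blind draw a good normalization, when one could look at the data and discard suspect genes? And is something really lost by fixing one factor per sample before the comparisons are made?

We answer both for *per-sample* normalizations, in which the factor of a sample is an arbitrary function of that sample and of a shared seed. This class contains the total count, the geometric mean, quantiles, ratios to a frozen reference, and any predictor trained on external data. It is the class to use when the factor of a sample must not depend on which other samples are analysed with it.

Our first result is that the blind draw cannot be improved. For Gaussian log-expressions and $kd\le m/2$, no per-sample method with the variance of $k$ reference genes fails less often than $k$ random genes, up to a factor that tends to one with the tolerated bias. Our second result gives the minimax error. If a fraction $\varepsilon$ of the genes is DE, the noise level is $\sigma$, and the range is $R\ge\sigma/\sqrt m$, this error is of order
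$$\frac{\sigma}{\sqrt m}+\min\big(\varepsilon R,\ \sigma\sqrt\varepsilon\,\big). \tag{1}$$
The geometric mean of all genes attains the first branch, and about $1/\varepsilon$ random reference genes attain the second.

By contrast, the median of the $m$ log-ratios of two given samples has error $O(\sigma/\sqrt m+\sigma\varepsilon)$ for $\varepsilon\le1/4$, whatever $R$ is. This is the classical robustness of the median (Huber 1964), and it amounts to pooling all draws of a single reference gene. For a wide range, normalizing each sample separately thus costs $\sigma\sqrt\varepsilon$ in place of $\sigma\varepsilon$.

Existing minimax theory concerns this pairwise problem, which is the estimation of an unknown null location (Carpentier et al. 2021; Roquain and Verzelen 2022; Kotekal and Gao 2025; Wang, Chai, and Gao 2026). It does not require the estimate to be a difference of two per-sample quantities, and so does not see the loss in (1). Iverson et al. (2026) bound the sensitivity of accurate mean estimators from below by comparing a sparse shift with a global one. That comparison also underlies our proofs. Here, however, the sample has no common mean to estimate, and we need the exact probability of failure over a shared seed.

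Two other results are close in spirit. Coordinate sampling is optimal for locality-sensitive hashing (O'Donnell, Wu, and Zhou 2014), and we borrow from that work the use of a noise operator and its eigenfunctions. A random reference gene also resembles the random dictator of Gibbard (1977). To our knowledge, no optimality theorem of this kind was available for normalization.

The main tool is a stationary process in which all genes drift upwards at the same speed while a few drop back. Over a short time this is a change of scale with few DE genes, yet the law of the profile does not move. A normalization must follow the drift, and we show that it can do so only through components that depend on few genes.

## 2 Formulation of the problem

A sample is a vector $X=(X_1,\dots,X_m)$ of independent variables. The law of $X_j$ depends on $x_j=\log(s\mu_j)$ in one of three ways:

* **(G)** $X_j\sim\mathcal N(x_j,\sigma^2)$ is a log-expression;
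* **(P)** $X_j$ is Poisson with mean $e^{x_j}$;
* **(NB)** $X_j$ is negative binomial with mean $e^{x_j}$ and variance $e^{x_j}+e^{2x_j}/\gamma_j$.

The profile $x$ lies in a box $\mathcal B=\prod_j[b_j,b_j+R]$ with $R>0$. For counts we put
$$\sigma^2=\min_j\big(1/\gamma_j+e^{-b_j-R}\big),$$
with $1/\gamma_j=0$ in (P). In all three models the Fisher information of $X_j$ about $x_j$ is then at most $\sigma^{-2}$ on $\mathcal B$.

Fix an integer $d$ with $1\le d<m/2$, and let $\varepsilon=d/m$.

**Definition 1 (comparable pair).** Two profiles $x,x'\in\mathcal B$ are *comparable* if there is a number $c$ such that $x'_j-x_j=c$ for all but at most $d$ genes.

The *offset* $c$ is unique. A pair is comparable exactly when it can arise from two samples with at most $d$ DE genes, and then $c=\log(s'/s)$.

**Definition 2 (per-sample normalization).** A per-sample normalization is a measurable real function $T(X,\omega)$, read as $\log\hat s$. The seed $\omega$ is common to all samples and independent of them, and its law does not depend on their profiles. Fresh randomness for each sample is allowed and is regarded as part of $X$.

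The function $T$ may depend on $\mathcal B$, $d$, $\sigma$ and the $\gamma_j$. No equivariance or regularity is required. For independent samples $X,X'$ from a comparable pair, the error is
$$e=T(X',\omega)-T(X,\omega)-c.$$

**Procedure 1 (random reference genes).** In model (G), let the seed be a uniform subset $S$ of $k$ genes, and set $T_k=k^{-1}\sum_{j\in S}X_j$.

This is one draw of Desaulle et al., with an average of logarithms in place of their sum of counts. For $k=m$ it is normalization by the geometric mean.

**Guide to the paper.** Section 3 defines the criteria. Section 4 gives the sharp trade-off (Theorem 1) and the minimax risk (Theorem 2). Section 5 adapts Procedure 1 to counts. Section 6 treats methods that use all the samples (Theorem 3). The three theorems are proved in the Appendix.

## 3 Notations

The probability that $k$ random genes meet a given set of $d$ genes is
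$$\pi_k=1-\binom{m-d}{k}\Big/\binom mk=1-\binom{m-k}{d}\Big/\binom md .$$
Since $1-e^{-k\varepsilon}\le\pi_k\le k\varepsilon$, we have $\frac34k\varepsilon\le\pi_k\le k\varepsilon$ when $k\varepsilon\le1/2$. Also $\pi_k\ge\pi_1=\varepsilon$.

Write $g_\omega(x)=\mathbb E_xT(X,\omega)$. The *bias* on a comparable pair is
$$\beta=g_\omega(x')-g_\omega(x)-c.$$
It depends on the seed, and it is the part of the error that replicates do not average out. For a tolerance $t>0$, the variance, the failure probability and the risk of $T$ are
$$v(T)=\sup_{x\in\mathcal B}\mathbb E_\omega\operatorname{var}_xT,\qquad \delta_t(T)=\sup P_\omega(|\beta|>t),\qquad r_t(T)=\sup\mathbb E\min(e^2/t^2,1).$$
The last two suprema are over comparable pairs. The risk is defined without any moment assumption. The letter $C$ denotes a universal constant whose value may change from line to line.

## 4 Optimality of randomly picked reference genes

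### 4.1 Variance and failure probability

Procedure 1 has no bias when $S$ contains no DE gene. Hence
$$v(T_k)=\sigma^2/k,\qquad \delta_t(T_k)\le\pi_k\quad\text{for all }t>0. \tag{2}$$

**Theorem 1.** *In any of the three models, let $k\ge1$ be an integer with $kd\le m/2$, and let $t=\eta\varepsilon R$ with $0<\eta<1$. Every per-sample normalization with $v(T)\le\sigma^2/k$ satisfies:*

1. $\delta_t(T)\ge(1-C\eta^{1/6})\,\pi_k$;
2. $\delta_t(T)\ge(1-\eta)^3\pi_k/200$, *provided* $d\ge400(1-\eta)^{-3}$.

By (2) and part 1, the smallest failure probability at variance $\sigma^2/k$ in model (G) is $(1+o(1))\pi_k$ as $\eta\to0$. This holds uniformly in $m,d,k,\sigma$ and $R$. In particular, the range $R$ need not grow with the number of genes.

Part 2 locates the tolerance at which the obstruction disappears. In model (G), the rule $T=(m-d)^{-1}\sum_jX_j$ has variance at most $4\sigma^2/m$. Its bias is $(m-d)^{-1}\sum_{j\in D}(x'_j-x_j)$, where $D$ is any set of $d$ genes containing the DE ones, so it never exceeds $\varepsilon R/(1-\varepsilon)$. For large $d$ and small $\varepsilon$, the threshold is therefore $\varepsilon R$. One must either accept the bias of a plain average or fail at the rate of random reference genes.

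For illustration, take $m=749$ and $d=14$, the numbers of tested and detected miRNAs in Desaulle et al. Then $\pi_{10}\approx0.17$ and $\pi_3\approx0.055$. In the limit of small tolerance, a variance of $\sigma^2/3$ already forces a failure probability above 5%.

With enough replicates, these failures become false discoveries.

**Corollary 1.** *In model (G), with $k$ and $t$ as in Theorem 1, suppose that $\operatorname{var}_xT\le\sigma^2/k$ for all $x$ and $\omega$. Take $n\ge2$ replicates in each of two conditions. Declare gene $j$ DE when Welch's statistic for $X_j-T$ exceeds $z$ in absolute value. Then, for some comparable pair, each invariant gene is declared DE with probability at least*
$$(1-C\eta^{1/6})_+\,\pi_k\,\Big(1-\frac{16(1+z^2)\sigma^2}{nt^2}\Big)_+ .$$
*The same bound holds for the family-wise error rate.*

**Proof.** Condition on $\omega$. Each normalized value has variance at most $4\sigma^2$. The numerator $U$ of the statistic has mean $-\beta$ and variance at most $8\sigma^2/n$. The denominator $V$ satisfies $\mathbb EV^2\le8\sigma^2/n$. If $|\beta|>t$ and $|U|\le zV$, then $t^2<2(U+\beta)^2+2z^2V^2$. Apply Markov's inequality and Theorem 1. $\square$

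### 4.2 Minimax risk and the number of reference genes

The next result puts no constraint on the variance. Define
$$\rho_t=\min\Big\{1,\ \ \frac{\varepsilon^2R^2+\sigma^2/m}{t^2},\ \ \varepsilon+\frac{\sigma\sqrt\varepsilon}{t}\Big\}.$$

**Theorem 2.** *Assume $R\ge\sigma/\sqrt m$ and let $t>0$. In any of the three models, every per-sample normalization satisfies $r_t(T)\ge\rho_t/C$. In model (G), $r_t(T_k)\le4\rho_t$ for at least one of the choices*
$$k=m\qquad\text{and}\qquad k=\min\Big(m,\Big\lceil\frac{\sigma}{t\sqrt\varepsilon}\Big\rceil\Big).$$

When $t$ equals (1), $\rho_t$ is bounded below by a universal constant. Every per-sample method therefore makes an error of that order with probability bounded away from zero. Conversely, for any fixed confidence level and all small enough $\varepsilon$, Procedure 1 achieves an error of order (1). Random reference genes improve on the geometric mean when $R$ is large compared with $\sigma/\sqrt\varepsilon$.

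## 5 Poisson and negative binomial models

The lower bounds above already cover counts. To apply Procedure 1 to them, replace $X_j$ by the harmonic number $Y_j=1+\frac12+\dots+\frac1{X_j}$, with $Y_j=0$ when $X_j=0$. Assume that all $\gamma_j>1$, and put
$$z_0=\max_{j,\,x\in\mathcal B}P_x(X_j=0),\qquad \bar\sigma^2=\max_j\frac{1+2\gamma_je^{-b_j}}{\gamma_j-1}.$$
In (P), the second formula is read as $\bar\sigma^2=2\max_je^{-b_j}$.

**Proposition 1.** *The rule $T=k^{-1}\sum_{j\in S}Y_j$ satisfies $v(T)\le\bar\sigma^2/k$, and $\delta_t(T)\le\pi_k$ for all $t\ge Rz_0$.*

**Proof.** Represent $X_j$ as Poisson with mean $M=e^{x_j}V$, where $V$ is gamma with mean 1 and shape $\gamma_j$, or $V=1$ in (P). Then
$$\frac{d\,\mathbb E(Y_j\mid M)}{d\log M}=M\,\mathbb E\Big(\frac1{X_j+1}\,\Big|\,M\Big)=1-e^{-M}.$$
So $d\,\mathbb EY_j/dx_j=1-P(X_j=0)$. Since $|c|\le R$, a subset without DE genes has bias at most $Rz_0$.

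The same formula gives $\operatorname{var}\mathbb E(Y_j\mid M)\le\operatorname{var}\log V\le1/(\gamma_j-1)$. A Poisson variable $Z$ of mean $M$ satisfies $\operatorname{var}f(Z)\le M\,\mathbb E(f(Z+1)-f(Z))^2$ (Klaassen 1985). Hence
$$\operatorname{var}(Y_j\mid M)\le M\,\mathbb E\Big(\frac{2}{(X_j+1)(X_j+2)}\,\Big|\,M\Big)\le\frac2M.$$
Finally $\mathbb E(1/M)=\gamma_je^{-x_j}/(\gamma_j-1)$. $\square$

With a common shape $\gamma$ and increasing sequencing depth, $z_0\to0$ and $\bar\sigma^2/\sigma^2\to\gamma/(\gamma-1)$. Theorem 1 is then matched up to this factor in the variance.

## 6 Normalizations that use all the samples

A *joint normalization* of $K$ independent samples returns $T_1,\dots,T_K$, each a function of all the samples and of a seed. It is not told which samples will be compared. The median of ratios of Anders and Huber (2010) and the pooling method of Lun, Bach, and Marioni (2016) are of this type.

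The error on a comparable pair $(i,i')$ is $e=T_{i'}-T_i-c$. The risk is the supremum of $\mathbb E\min(e^2/t^2,1)$ over all configurations in $\mathcal B^K$ and all comparable pairs in them. Let $r_{t,K}$ be the infimum of this risk over joint normalizations, and let $K_0=\lceil m/d\rceil$.

**Lemma 1.** *In any of the three models, consider a joint normalization of $K\ge K_0$ samples, with risk $r$.*

1. *For some configuration and some comparable pair, $P(|e|\ge R/K_0)\ge1/K_0$.*
2. $r\ge\frac14\min(\varepsilon,\varepsilon^2R^2/t^2)$.
3. *If $R\ge\sigma/\sqrt m$, then $r\ge\frac1{16}\min(1,\sigma^2/(mt^2))$.*

**Proof.** Split the genes into $K_0$ blocks of size at most $d$. For $0\le i<K_0$, let $x^i$ equal $b+R$ on the first $i$ blocks and $b$ elsewhere. Consecutive profiles are comparable with offset 0, and $(x^{K_0-1},x^0)$ is comparable with offset $-R$. The $K_0$ errors around this cycle sum to $R$, which gives part 1. Their losses sum to at least $\min(1,R^2/(K_0t^2))$. As $K_0\le2/\varepsilon$, this gives part 2.

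For part 3, compare the pairs $(b,b)$ and $(b,b+c\mathbf 1)$ with $c=\sigma/\sqrt m$, keeping the other profiles fixed. Lemma 2 of the Appendix, applied to indicators, bounds the total variation distance by $c\sqrt m/(2\sigma)=1/2$. For one of the two pairs, therefore, $|e|\ge c/2$ with probability at least $1/4$. $\square$

**Theorem 3.**

1. *In any of the three models, if $K\ge K_0$, $R\ge\sigma/\sqrt m$ and $t\ge\sigma/\sqrt\varepsilon$, then $r_{t,K}\ge\rho_t/C$.*
2. *In models (P) and (NB), for every $t>0$ and with all other parameters fixed,*
$$\lim_{K\to\infty}r_{t,K}=\inf_Tr_t(T),$$
*where the infimum is over per-sample normalizations.*

Thus, for counts, no method that returns one factor per sample improves on the lower bound of Theorem 2 uniformly in the number of samples.

Two limitations should be kept in mind. The proof of part 2 needs a number of samples at least exponential in $m$, and we do not determine $r_{t,K}$ for moderate $K$ when $t<\sigma/\sqrt\varepsilon$. Also, our bounds do not restrict a method that renormalizes the data for each comparison. The pairwise median and the pooled procedure of Desaulle et al. are such methods.

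## 7 Appendix

We rescale profiles as $x=b+R\theta$ with $\theta\in[0,1]^m$. Offsets between points of the cube are expressed in the same units.

### 7.1 Preliminary lemmas

**Lemma 2.** *If a complex statistic $f(X)$ has finite variance at the vertices of $\mathcal B$, then $x\mapsto\mathbb E_xf$ is $C^1$ on $\mathcal B$ and $|\nabla\mathbb E_xf|^2\le\operatorname{var}_xf/\sigma^2$.*

**Proof.** Each model is an exponential family whose natural parameters are smooth increasing functions of the $x_j$. On $\mathcal B$, the density and its gradient are therefore bounded by a multiple of $(1+|X|)$ times the sum of the densities at the vertices. So we may differentiate under the integral. The $j$-th derivative is the covariance of $f$ with the $j$-th score. The scores are orthogonal with variances at most $\sigma^{-2}$, and Bessel's inequality concludes. $\square$

**Lemma 3.** *Let $\theta,\theta'\in[0,1]^m$, $|c|\le1$ and $D=\{j:\theta'_j-\theta_j\ne c\}$. Put $N=1$ if $|D|\le d$, and $N=2\lceil|D|/d\rceil+1$ otherwise. Then $\theta$ is joined to $\theta'$ in the cube by a chain of $N$ comparable pairs whose offsets sum to $c$.*

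**Proof.** Suppose $|D|>d$. Move the coordinates in $D$ to $(1-c)/2$, at most $d$ at a time. Add $c$ to all coordinates. Then move the coordinates in $D$ to their final values, at most $d$ at a time. $\square$

Define the bias and the error of such a pair using the offset $Rc$. A union bound along the chain gives the first inequality below. Minkowski's inequality, with independent samples at the intermediate points, gives the second:
$$P_\omega(|\beta|>Nt)\le N\delta_t(T),\qquad \mathbb E\min(e^2/t^2,1)\le N^2r_t(T). \tag{3}$$

**Lemma 4.** *Let $1\le d'\le d$ and $kd\le m/2$. Let $\pi'_l$ be $\pi_l$ with $d'$ in place of $d$. Put $B=k(k-1)(\pi'_k-\pi'_{k-1})$ and $A=\pi'_k+B/k$. Then*
$$\frac{d'}d\pi_k\le\pi'_k\le\pi_k,\qquad \frac Bk\le\pi'_k,\qquad A\le1,\qquad \pi'_l\ge A-\frac Bl\quad(1\le l\le m).$$

**Proof.** The increments $\pi'_{l+1}-\pi'_l=\binom{m-l-1}{d'-1}/\binom m{d'}$ are nonnegative and nonincreasing, and $\pi'_0=0$. This gives the second claim. By the symmetry between $k$ and $d$, it also gives the first.

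Next, $\pi'_k-\pi'_{k-1}=(1-\pi'_k)\,d'/(m-k+1-d')$. So $A\le1$ follows from $kd'+k-1\le m$.

Let $B_l=l(l+1)(\pi'_{l+1}-\pi'_l)$, so that $B=B_{k-1}$. For $l\ge2$, as long as $B_{l-1}>0$,
$$\frac{B_l}{B_{l-1}}=\frac{l+1}{l-1}\Big(1-\frac{d'-1}{m-l}\Big).$$
This ratio decreases in $l$. It is at least 1 for $l\le k$, because $(l+1)d'\le m\le2(m-l)$. Hence $(B_l)$ is unimodal, and nondecreasing up to $l=k$.

The increments of $\phi(l)=\pi'_l+B/l$ are $(B_l-B)/(l(l+1))$. So $\phi$ is nonincreasing up to $k$, then nondecreasing, then possibly nonincreasing up to $m$. Since $\phi(m)\ge1\ge A=\phi(k)$, its minimum is $A$. $\square$

We also use the orthogonal decomposition $f=\sum_{J\subset\{1,\dots,m\}}f_J$ under a product measure on the cube (Hoeffding 1948; Efron and Stein 1981). The component $f_J$ depends only on the coordinates in $J$ and has mean zero in each of them. If $f$ is $C^1$, so is each $f_J$. For fixed $j$, the functions $\partial_jf_J$ with $J\ni j$ are orthogonal: two such sets differ in some $l\ne j$, and one integrates over $\theta_l$. Hence
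$$\sum_J\|\nabla f_J\|^2=\|\nabla f\|^2. \tag{4}$$

### 7.2 A stationary drift

Let the coordinates of $\theta\in[0,1)^m$ evolve independently. Coordinate $j$ increases at unit speed and jumps to 0 at rate $\kappa_j=2/(1-\theta_j)$. It is the age of a renewal process whose lifetimes have survival function $(1-y)^2$. Its stationary density is therefore $p(y)=3(1-y)^2$. Under $\nu=p^{\otimes m}$ we have $\kappa_j\ge2$, $\mathbb E\kappa_j=3$ and $\mathbb E\kappa_j^2<\infty$.

Fix $0<\zeta\le1/4$, and set $w=\zeta^2\varepsilon$ and $d'=\lceil(1-\zeta)d\rceil$. We build a random triple $(\theta,\theta',c)$ as follows.

1. Draw $\Theta\sim\nu$. Obtain $\Theta'$ by redrawing from $p$ the coordinates in a uniform subset of size $d'$.
2. Draw independent exponential times $\tau,\tau'$ of mean $w$.
3. Run the process from $\Theta$ for time $\tau$ to get $\theta$. Run it independently from $\Theta'$ for time $\tau'$ to get $\theta'$. Put $c=\tau'-\tau$.

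Let $N$ be as in Lemma 3 when $|c|\le1$, and $N=0$ otherwise. We claim that
$$P(|c|>1)\le2w,\qquad \mathbb EN\le1+42\zeta,\qquad \mathbb EN^2\le C. \tag{5}$$

The first bound is Markov's inequality. For the others, count the coordinates that jump in each run, and let $Z$ be the sum of the two counts. Given $\tau$, the first count is binomial with mean at most $3m\tau$, and likewise for the second. So $\mathbb EZ\le6\zeta^2d$ and $\mathbb EZ^2\le Cd^2$. We have $|D|\le d'+Z$, whence $N\le5+2Z/d$. If $N>1$, then $Z\ge d-d'+1>\zeta d$, whence $N\le7Z/(\zeta d)$. This proves (5).

The following inequality is the core of Theorems 1 and 2.

**Proposition 2.** *Let $kd\le m/2$ and $\lambda\ge\zeta^{-9/2}\sqrt{\pi_k}/\varepsilon$. Let $H=H_\omega$ be a random complex $C^1$ function on $[0,1]^m$, independent of the construction above. Suppose that $|H|\le1$ and that $\mathbb E_\omega|\nabla H|^2\le\lambda^2/k$ at every point. Then*
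$$\Gamma:=1-\mathbb E\big[e^{-i\lambda c}\,\overline{H(\theta)}\,H(\theta')\big]$$
*is real, and $\Gamma\ge(1-C\zeta)\pi_k$.*

**Proof.** Write $\langle f,g\rangle=\mathbb E_\omega\mathbb E_\nu\bar fg$, with the associated norm.

*Step 1: smoothing along the drift.* Let $(\theta(r))_{r\ge0}$ be the process started at $\theta$. For each seed, define
$$u(\theta)=QH(\theta)=\mathbb E_\theta\big[e^{-i\lambda\tau}H(\theta(\tau))\big].$$
At a fixed time, the transition operator is a tensor product of operators that preserve constants and $p$-means. Hence $u_J=QH_J$.

By construction, $1-\Gamma=\mathbb E\,\overline{u(\Theta)}u(\Theta')$. The component $u_J$ contributes only when the redrawn subset misses $J$, which has probability $1-\pi'_{|J|}$. Therefore
$$\Gamma=1-\|u\|^2+\sum_J\pi'_{|J|}\|u_J\|^2. \tag{6}$$
In particular $\Gamma$ is real. We may assume $\Gamma\le\pi_k$, since otherwise there is nothing to prove.

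*Step 2: two identities.* Let $\theta^j$ be $\theta$ with its $j$-th coordinate set to 0. Put $\Delta_jf=f(\theta^j)-f(\theta)$, and let $\partial_{\mathbf 1}$ be the derivative in the direction $(1,\dots,1)$. Define
$$\mathcal Lf=\partial_{\mathbf 1}f+\sum_j\kappa_j\Delta_jf,\qquad \mathcal E(f)=\sum_j\mathbb E\,\kappa_j|\Delta_jf|^2 .$$

Call $f$ *regular* if it is bounded, measurable, locally absolutely continuous along each line of direction $\mathbf 1$, and $|\partial_{\mathbf 1}f|$ is at most a multiple of $\sum_j\kappa_j$. For such $f$, we have $\mathbb E_\nu\mathcal Lf=0$. This is Dynkin's formula for the stationary process (Davis 1984): write $f(\theta(1))-f(\theta(0))$ as the integral of $\partial_{\mathbf 1}f$ plus the sum of the jumps, and take expectations. Regular functions form an algebra that contains the $C^1$ functions on the closed cube.

Conditioning on the earlier of $\tau$ and the first jump gives
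$$u_J(\theta)=\int_0^{1-\max_j\theta_j}e^{-(i\lambda+1/w)r}\prod_j\Big(\frac{1-\theta_j-r}{1-\theta_j}\Big)^2\Big[\frac{H_J(\theta+r\mathbf 1)}w+\sum_j\frac{2\,u_J\big((\theta+r\mathbf 1)^j\big)}{1-\theta_j-r}\Big]dr .$$
Differentiating in the direction $\mathbf 1$ shows that $u_J$ is regular and that
$$\mathcal Lu_J=i\lambda u_J-(H_J-u_J)/w. \tag{7}$$

Now $\mathcal L|u_J|^2=2\operatorname{Re}(\bar u_J\mathcal Lu_J)+\sum_j\kappa_j|\Delta_ju_J|^2$. Taking expectations and using (7) gives $w\mathcal E(u_J)=2\operatorname{Re}\langle u_J,H_J-u_J\rangle$. Consequently
$$|\langle u_J,H_J\rangle|\ge\|u_J\|^2,\qquad a_J:=\|H_J\|^2-\|u_J\|^2=\|H_J-u_J\|^2+w\mathcal E(u_J). \tag{8}$$
By (6), $\sum_Ja_J\le1-\|u\|^2\le\pi_k$.

Taking the expectation of $\mathcal L(\bar u_JH_J)$ gives the second identity,
$$0=\langle\mathcal Lu_J,H_J\rangle+\langle u_J,\partial_{\mathbf 1}H_J\rangle+\sum_{j\in J}\mathbb E\,\kappa_j\,\overline{u_J(\theta^j)}\,\Delta_jH_J. \tag{9}$$

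*Step 3: a component on few genes needs a large gradient.* Let $\mathbb E_j$ denote integration over $\theta_j$. For $j\in J$ we have $\mathbb E_ju_J=0$, so $u_J(\theta^j)=\mathbb E_j\Delta_ju_J$. Since $\kappa_j\ge2$ and $\mathbb E_j\kappa_j=3$,
$$\mathbb E\,\kappa_j|u_J(\theta^j)|^2\le\tfrac32\,\mathbb E\,\kappa_j|\Delta_ju_J|^2.$$
Also $\|\partial_{\mathbf 1}H_J\|\le\sqrt{|J|}\,\|\nabla H_J\|$. Insert (7) in (9), and apply (8) and the Cauchy–Schwarz inequality:
$$\lambda\|u_J\|^2\le\sqrt{|J|}\,\|u_J\|\,\|\nabla H_J\|+\frac{\sqrt{a_J}\,\|H_J\|}w+\sqrt{\frac{3a_J\mathcal E(H_J)}{2w}} .$$
Let $\xi_J$ be $2/\lambda$ times the sum of the last two terms. The inequality $ab\le(a^2+b^2)/2$ then yields
$$\|u_J\|^2\le|J|\,\|\nabla H_J\|^2/\lambda^2+\xi_J. \tag{10}$$

*Step 4: the remainders are small.* Let $f$ be a $C^1$ function of one variable, with norms in $L^2(p)$. Since $\kappa p=-p'$, integration by parts gives
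$$\int\kappa p|f|^2\le3|f(0)|^2+2\|f\|\|f'\|.$$
Moreover
$$|f(0)|^2=-\int_0^1\big((1-y)^3|f|^2\big)'\,dy\le\|f\|^2+\tfrac23\|f\|\|f'\|.$$
Hence $\int\kappa p\,|f(0)-f|^2\le12(\|f\|^2+\|f\|\|f'\|)$. Applying this in each coordinate of $J$,
$$\mathcal E(H_J)\le12\big(|J|\,\|H_J\|^2+\sqrt{|J|}\,\|H_J\|\,\|\nabla H_J\|\big).$$
By (4) and the assumptions on $H$, the sum of these terms over $|J|\le k/\zeta$ is at most $12(k/\zeta+\lambda/\sqrt\zeta)$. Since $\sum_Ja_J\le\pi_k$, the Cauchy–Schwarz inequality gives
$$\sum_{|J|\le k/\zeta}\xi_J\le\frac{2\sqrt{\pi_k}}{\lambda w}+C\Big(\frac{\pi_k\,kw}{\zeta(\lambda w)^2}+\frac{\pi_k}{\sqrt\zeta\,\lambda w}\Big)^{1/2}\le C\zeta. \tag{11}$$
The last step uses $\lambda w\ge\zeta^{-5/2}\sqrt{\pi_k}$, $kw\le\zeta^2$ and $\pi_k\le1$.

*Step 5: conclusion.* Take $A$ and $B$ from Lemma 4. For $1\le|J|\le k/\zeta$, let
$$y_J=\min\big(\|u_J\|^2,\ |J|\,\|\nabla H_J\|^2/\lambda^2\big).$$
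By (10), $y_J\ge\|u_J\|^2-\xi_J$. Therefore
$$\pi'_{|J|}\|u_J\|^2\ge\Big(A-\frac B{|J|}\Big)y_J\ge A\|u_J\|^2-A\xi_J-\frac{B\|\nabla H_J\|^2}{\lambda^2}.$$
The inequality between the two outer terms also holds for $J=\emptyset$, by (10). For $|J|>k/\zeta$ we use $\pi'_{|J|}\ge A-\zeta B/k$. Summing in (6), with (4) and (11), we obtain
$$\Gamma\ge1-\|u\|^2+A\|u\|^2-CA\zeta-(1+\zeta)B/k.$$
Since $A\le1$ and $\|u\|\le1$, we have $1-\|u\|^2+A\|u\|^2\ge A$. Finally $A-B/k=\pi'_k\ge(1-\zeta)\pi_k$, $A\le2\pi_k$ and $B/k\le\pi_k$. Thus $\Gamma\ge(1-C\zeta)\pi_k$. $\square$

### 7.3 Proof of Theorem 1

Write $\delta=\delta_t(T)$ and $G(\theta)=g_\omega(b+R\theta)/R$. By Lemma 2, $G$ is almost surely $C^1$, and $\mathbb E_\omega|\nabla G|^2\le1/k$ at every point.

**Part 1.** We may assume that $\delta\le\pi_k$ and that $\zeta:=\eta^{1/6}\le1/4$. Take the triple of Section 7.2, and put
$$W=G(\theta')-G(\theta)-c,\qquad \Lambda=\frac{\sqrt{\zeta\pi_k}}{\eta\varepsilon}.$$
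Then $\zeta\Lambda=\zeta^{-9/2}\sqrt{\pi_k}/\varepsilon$. For every $\lambda\ge\zeta\Lambda$, Proposition 2 applies to $H=e^{i\lambda G}$ and gives
$$\mathbb E(1-\cos\lambda W)\ge(1-C\zeta)\pi_k.$$
Integrate over $[0,\Lambda]$ against the density $2(1-\lambda/\Lambda)/\Lambda$. The interval $[0,\zeta\Lambda]$ has mass at most $2\zeta$, and the integrand is nonnegative there. So
$$\mathbb E\,\ell(W)\ge(1-C\zeta)\pi_k,\qquad\text{where}\quad \ell(y)=1-\Big(\frac{\sin(\Lambda y/2)}{\Lambda y/2}\Big)^2\le\min(1,\Lambda^2y^2).$$
On the other hand, (3) and (5) give
$$\mathbb E\,\ell(W)\le\Lambda^2\eta^2\varepsilon^2\,\mathbb EN^2+\delta\,\mathbb EN+2w\le\delta+C\zeta\pi_k.$$
The two bounds together prove part 1.

**Part 2.** Put $y=1-\eta$, $c=(1-y/2)\varepsilon$ and $h=y\varepsilon/4$. Draw $\theta$ uniformly on the cube. Obtain $\theta'$ by adding $c$ to each coordinate modulo 1, and then redrawing each coordinate uniformly, independently with probability $h$.

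Let $F=G(\theta')-G(\theta)$, and let $U$ be the unitary operator of translation by $c\mathbf 1$ modulo 1. For a fixed seed, $F$ has mean zero. The decomposition under the uniform measure gives
$$\mathbb EF^2=\sum_{J\ne\emptyset}\Big[2\big(1-(1-h)^{|J|}\big)\|G_J\|^2+(1-h)^{|J|}\|UG_J-G_J\|^2\Big].$$

For $j\in J$, the function $G_J$ has mean zero in $\theta_j$, so $\sup_{\theta_j}G_J^2\le\int_0^1(\partial_jG_J)^2d\theta_j$. This has two consequences. First, $|J|\,\|G_J\|^2\le\|\nabla G_J\|^2$. Second, the region where some coordinate of $J$ exceeds $1-c$ contributes at most $4c\|\nabla G_J\|^2$ to $\|UG_J-G_J\|^2$. The rest of the cube contributes at most $c^2|J|\,\|\nabla G_J\|^2$, by integration in the direction $\mathbf 1$.

Use $|J|(1-h)^{|J|}\le1/h$ and (4), and average over the seed:
$$\mathbb EF^2\le\frac{2h+4c+c^2/h}{k}\le\frac{9\varepsilon}{yk}.$$
So $W=F-c$ satisfies $\mathbb EW=-c$ and $\mathbb EW^2\le10\varepsilon/(yk)$.

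The number $Z$ of coordinates that wrap around or are redrawn is binomial, with mean at most $(1-y/4)d$. In Lemma 3 we have $N\le1+5(Z/d)\mathbf 1_{Z>d}$. Chebyshev's inequality and the assumption on $d$ give
$$\mathbb EN\le1+5\Big(\frac{16}{y^2d}+\frac4{yd}\Big)\le1+\frac y4.$$
By (3) and the Cauchy–Schwarz inequality,
$$c\le\mathbb E|W|\le\eta\varepsilon\,\mathbb EN+\big(\delta\,\mathbb EN\,\mathbb EW^2\big)^{1/2}.$$
Since $c-\eta\varepsilon\,\mathbb EN\ge y\varepsilon/4$, we conclude that $\delta\ge y^3k\varepsilon/200\ge y^3\pi_k/200$. $\square$

### 7.4 Proof of Theorem 2

**Upper bound.** The bias of $T_m$ is at most $2\varepsilon R$, so $r_t(T_m)\le(4\varepsilon^2R^2+2\sigma^2/m)/t^2$. For any $k$, we have $r_t(T_k)\le k\varepsilon+2\sigma^2/(kt^2)$. For $k=\lceil\sigma/(t\sqrt\varepsilon)\rceil$ this is at most $\varepsilon+3\sigma\sqrt\varepsilon/t$. If this value of $k$ exceeds $m$, then $\sigma\sqrt\varepsilon/t>1$ and the third term of $\rho_t$ is not the minimum.

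**Lower bound.** Write $r=r_t(T)$ and $a=\varepsilon^2R^2/t^2$. We have
$$\rho_t\le\min\Big(1,\frac{\sigma^2}{mt^2}\Big)+\min(\varepsilon,a)+\min\Big(1,a,\frac{\sigma\sqrt\varepsilon}t\Big). \tag{12}$$
A per-sample normalization is also a joint one, so Lemma 1 bounds the first two terms by $Cr$. It remains to exclude
$$r\le c_0\min(1,a,\sigma\sqrt\varepsilon/t) \tag{13}$$
for a small universal constant $c_0<1/4$.

Assume (13). Then $r<a/4$, and part 2 of Lemma 1 forces $r\ge\varepsilon/4$. Fix a universal $\zeta$ for which Proposition 2 gives $\Gamma\ge\pi_k/2$. For a constant $C_1$ chosen below, set
$$k=\lceil C_1r/\varepsilon\rceil,\qquad \lambda=R/t,\qquad H(\theta)=\mathbb E_{b+R\theta}\,e^{iT(X,\omega)/t}.$$
Then $C_1r\le k\varepsilon\le(C_1+4)r$.

We use the inequality $1-\cos y\le2\min(y^2,1)$. Applied to the comparable pair $(x,x)$, it gives $\mathbb E_\omega\operatorname{var}_xe^{iT/t}\le2r$. By Lemma 2,
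$$\mathbb E_\omega|\nabla H|^2\le2rR^2/\sigma^2=\lambda^2\cdot2rt^2/\sigma^2.$$
By (13),
$$k\varepsilon\le(C_1+4)c_0,\qquad \frac{2rt^2k}{\sigma^2}\le2(C_1+4)c_0^2,\qquad \frac{\pi_k}{\lambda^2\varepsilon^2}\le(C_1+4)c_0.$$
So all the hypotheses of Proposition 2 hold once $c_0$ is small enough in terms of $C_1$ and $\zeta$.

Here $\Gamma=\mathbb E(1-\cos(e/t))$, where $e$ is the error on the random pair of Section 7.2. By (3) and (5),
$$\tfrac38C_1r\le\tfrac12\pi_k\le\Gamma\le2r\,\mathbb EN^2+4w\le C_2r,$$
where $C_2$ is universal and does not depend on $C_1$. Choosing $C_1>8C_2/3$, and then $c_0$, gives a contradiction. $\square$

### 7.5 Proof of Theorem 3

**Part 1.** If $t\ge\sigma/\sqrt\varepsilon$, the third term of (12) is at most the second. Lemma 1 then gives the result.

**Part 2.** Clearly $r_{t,K}\le\inf_Tr_t(T)$. Conversely, given a joint normalization of $K$ samples with risk $r$, we build a per-sample one.

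Let $q$ be the law of a sample with profile $b$. It gives positive mass to every count vector. The seed consists of independent draws $Z_1,\dots,Z_K$ from $q$, together with the outputs $T_1,\dots,T_K$ of the joint normalization on these draws. Given a new sample $X$, choose $I$ uniformly among the indices with $Z_I=X$, and return $T_I$. Return 0 if there is no such index.

Fix two count vectors $y,y'$, and let $n_y$ and $n_{y'}$ be their numbers of occurrences among the $Z_i$. We compare two laws for $(Z,I,I')$, through their densities with respect to $q^{\otimes K}$ times counting measure.

* Looking up $y$ and $y'$ as above gives the density $\mathbf 1\{Z_I=y,\,Z_{I'}=y'\}/(n_yn_{y'})$, on the event that both are found.
* Placing $y$ and $y'$ at two distinct uniform positions $I,I'$, and drawing the other samples from $q$, gives the density $\mathbf 1\{I\ne I',\,Z_I=y,\,Z_{I'}=y'\}/\big(K(K-1)q(y)q(y')\big)$.

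Under the second law, the ratio of the first density to the second tends to 1 in probability, by the law of large numbers. So the total variation distance $\alpha_K(y,y')$ between the two laws tends to 0.

Now let $(y,y')=(X,X')$ come from a comparable pair. Under the second law, given $(I,I')$, the joint normalization is applied to a configuration in $\mathcal B^K$ that contains this pair. Its expected loss is therefore at most $r$. The loss is bounded by 1, so
$$r_t(T)\le r+\sup_{x,x'\in\mathcal B}\mathbb E\,\alpha_K(X,X').$$
The laws of the samples with profiles in $\mathcal B$ form a tight family, so the last term tends to 0. It does not depend on the joint normalization, and the result follows. $\square$
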